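# The Blessing of Interference Is Exponential: Heavy Tails Let Over-the-Air Gradient Descent Learn from $O(\log d)$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Chen, Quek and Poor suggested that heavy-tailed interference can make a model trained over the air generalize better. We prove that it can reduce the number of training samples exponentially. We consider a fully connected two-layer tanh network with an $\ell_1$ penalty on its output weights. Both layers are trained by analog over-the-air gradient descent with a constant learning rate and weight decay. The inputs are $d$-dimensional Gaussian vectors, and the label depends on a fixed number of unknown coordinates. Under independent $\alpha$-stable interference with any $\alpha\in(1,2)$, $O(\log d)$ samples bring the steady-state test error arbitrarily close to the Bayes error, from every initialization. Under Gaussian or isotropic stable interference, or on a clean channel with Gaussian initialization, $o(d)$ samples do asymptotically no better than a constant guess, however the algorithm is tuned. The main tool is a tunneling theorem: stable noise passes through the thin barriers by which saturated neurons could memorize training points. The hidden layer therefore remains a continually renewed pool of features that are nearly independent of the data, and the heavy tails place sparse features in this pool.

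## I. Introduction

An edge server and $N$ agents wish to minimize the average of the agents' local losses $f_1,\dots,f_N$. In analog over-the-air gradient descent (GD) [2], all agents transmit their gradients at once, and the server receives

$$
g_k=\frac1N\sum_{u=1}^N h_{u,k}\nabla f_u(\theta_k)+\xi_k, \tag{1}
$$

where $h_{u,k}$ is the fading and $\xi_k$ is the interference. Yang, Chen, Quek and Poor [1] modeled the entries of $\xi_k$ as independent $\alpha$-stable variables. They argued that such interference is both a curse and a blessing, because it slows convergence but may improve generalization.

Their theoretical evidence for the blessing is an upper bound of order $\sqrt{\alpha\log n/n}$ on the gap between training and test loss, where $n$ is the sample size. This bound varies by at most a factor $\sqrt2$ over $\alpha\in(1,2]$. Moreover, a small gap does not imply a small test error. It thus remains to decide whether heavy-tailed interference can produce a model that is more accurate than anything obtainable, after tuning, from a Gaussian or a clean channel. This paper shows that it can.

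### A. Main Contributions

- **An exponential gain in sample complexity.** Under independent $\alpha$-stable interference, the trained network competes with every combination of $q$-sparse halfspaces. For bounded total weight, the excess risk is $O(\sqrt{q\log d/n})$ (Theorem 2). The guarantee holds in the steady state, and on average over a window of $d^{O(q)}$ rounds.
- **A converse for all tunings.** If the interference is rotation invariant or absent, learning a function of a few coordinates takes $\Omega(d)$ samples (Theorem 3). Hence there is a range of sample sizes in which one channel gives the Bayes error and the others give the trivial error (Corollary 2).
- **A tunneling theorem.** Adaptive forces confined to thin slabs can displace a stable process of size $S$ by only $O(S^{\alpha-1})$ (Theorem 1). This is what prevents memorization. The estimate improves as the tail becomes heavier and is vacuous at $\alpha=2$.

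### B. Prior Art

Work on over-the-air learning after [1] has largely sought to suppress heavy tails, for instance by clipping [3] or variance reduction [4]. The generalization analysis in [1] follows the fractal approach of Şimşekli et al. [5]. Later bounds for heavy-tailed dynamics use algorithmic stability [6] or the fractional Fokker–Planck equation [7], while [8] questions empirically whether fractal dimension predicts generalization. These results concern the generalization gap. To our knowledge, none gives a sample complexity advantage over optimally tuned Gaussian or noiseless training.

Three works are closer to ours.

- Wan et al. [9] inject stable noise into the training of a two-layer network and prove that the result is compressible. They do not prove a gain in test error.
- HaoChen et al. [10] show that parameter-dependent label noise recovers sparse vectors in a diagonal model where Gaussian noise fails. Their model has the coordinate axes built in. Ours does not, and our noise is additive and independent of the state.
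- Hashemi et al. [11] combine deliberately sparse random features with $\ell_1$ selection. We show that a structure of this kind arises, and persists, when all layers are trained over the channel.

The converse uses the symmetry argument of Ng [12], developed in [13], [14]. Theorem 1 has a one-dimensional precedent: a local perturbation can skew Brownian motion [15], whereas the skew stable process of [16] is produced by very heavy-tailed perturbations. We need a quantitative statement for several interacting barriers under adaptive control. We also use the ideas of controlling capacity through the output weights [17] and of online gradient descent against a moving comparator [18].

Throughout, $\|\cdot\|$ is the Euclidean norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Unless stated otherwise, $c,C>0$ depend only on the channel parameters $\alpha,\delta,\sigma$, and constants in exponents depend only on $\alpha$.

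Section II describes the model. Section III analyzes the training dynamics, Section IV treats the test error, and Section V concludes. The longer proofs are in the Appendix.

**Table I: Notation**

| Notation | Meaning |
|---|---|
| $d$; $n$; $m$ | Input dimension; total sample size; width |
| $w_j$; $\beta=\kappa a$ | Weights of neuron $j$; scaled output weights |
| $\eta$; $\varepsilon$; $\tau$ | Learning rate; weight decay per round; output penalty |
| $\alpha$; $\delta$ | Tail index and scale of the interference |
| $z_k$; $s$ | Accumulated interference; its nominal scale |
| $\mathcal R$ | Population risk |

## II. System Model

### A. Setting

The data set $\mathcal D$ consists of $n$ i.i.d. samples $(x_i,y_i)$ with $x_i\sim\mathcal N(0,I_d)$. It is split equally into local sets $\mathcal D_1,\dots,\mathcal D_N$. Write $\bar x=(x,1)$. The model is

$$
F(x;\theta)=\kappa\sum_{j=1}^m a_j\tanh\langle w_j,\bar x\rangle,\qquad \theta=(a,w_1,\dots,w_m),
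$$

where $\kappa>0$ is a fixed output scale. We put $\beta=\kappa a$.

The loss $\ell(t,y)\ge0$ is convex, differentiable and 1-Lipschitz in $t$, with $\ell(0,y)\le1$. The logistic loss $\log(1+e^{-yt})$ is an example. The local objectives are

$$
f_u(\theta)=\frac Nn\sum_{i\in\mathcal D_u}\ell\big(F(x_i;\theta),y_i\big)+\tau\|\beta\|_1 .
$$

The population risk of a predictor $f$ is $\mathcal R(f)=\mathbb E\,\ell(f(x),y)$, and $\mathcal R(\theta)$ means $\mathcal R(F(\cdot;\theta))$.

**Remark 1.** *The penalty acts on the hidden units. Neither it nor the architecture singles out any basis of the input space.*

### B. Analog Over-the-Air Model Training

The server receives (1), where the derivative of $|\cdot|$ at zero is taken to be zero. It updates

$$
\theta_{k+1}=(1-\varepsilon)\theta_k-\eta g_k,\qquad k\ge0, \tag{2}
$$

without clipping or other processing. The fading coefficients are i.i.d. with positive mean and finite variance $\sigma^2$. We normalize the mean to one. The data, the fading and the interference are mutually independent.

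### C. Heavy-Tailed Interference

**Definition 1.** *A random variable is $\mathrm S\alpha\mathrm S(\delta)$ if its characteristic function is $\exp(-\delta^\alpha|\omega|^\alpha)$.*

As in [1], the entries of $\xi_0,\xi_1,\dots$ are i.i.d. $\mathrm S\alpha\mathrm S(\delta)$ with $1<\alpha<2$, unless stated otherwise. We use two standard facts [19].

- A linear combination of such entries with coefficient vector $b$ is $\mathrm S\alpha\mathrm S(\delta\|b\|_\alpha)$.
- The $\mathrm S\alpha\mathrm S(1)$ density is continuous and lies between $c(1+|t|)^{-1-\alpha}$ and $C(1+|t|)^{-1-\alpha}$.

Our question is the following: *can this interference make (2) learn from fewer samples than it would need without it?*

## III. Convergence Analysis

### A. Preliminaries

With a constant learning rate, the iterates converge in distribution and forget their initialization.

**Lemma 1.** *Let $0<\varepsilon<1$, and let the vectors $\xi_k$ be i.i.d. with a finite mean and a positive continuous density. Given $\mathcal D$, the chain (2) has a unique invariant law. As $k\to\infty$, the expected risk and the expected classification error converge to limits that do not depend on $\theta_0$.*

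*Proof.* Harris' theorem [20] assumes a drift condition $\mathbb E[U(\theta_{k+1})\mid\theta_k]\le\varrho U(\theta_k)+C'$ with $\varrho<1$, and a common minorizing measure for the transitions from a sufficiently large sublevel set of $U$. It gives a unique invariant law and convergence of the expectations of all functions dominated by a multiple of $1+U$.

Here the gradient in $a$ is bounded, and the gradient in $W=(w_j)_j$ is bounded by a multiple of $\|a\|$. Hence $U=\|W\|+C''\|a\|$ satisfies the drift condition with $\varrho=1-\varepsilon/2$ when $C''$ is large. On a sublevel set, and on an event of positive probability where the fading is bounded, the update before interference lies in a bounded set. Positivity of the density then gives the minorization.

Finally, $\mathcal R(\theta)\le1+\kappa\|a\|_1$, and $\mathbb E[\|a_k\|_1\mid\mathcal D]$ is bounded uniformly in $k$ and $\mathcal D$. Dominated convergence allows us to average over $\mathcal D$. ∎

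The positive results use the following parameters.

**Assumption 1.** *For an integer $q\ge1$, the sample size satisfies $256\,q\log d\le n\le d^{1/8}$, and*

$$
m=d^{7q},\qquad \tau=16\sqrt{q\log d/n},\qquad s=m^{A_1},
$$

$$
\eta=s^{-A_2},\qquad \varepsilon=(\eta\delta/s)^\alpha,\qquad \kappa^2=d\varepsilon/\eta .
$$

*Here $A_1$ is a sufficiently large constant depending only on $\alpha$, and $A_2=\max\{5/(2-\alpha),\,20/(\alpha-1)^2\}$. The dimension $d$ exceeds a threshold depending only on $\alpha,\delta,\sigma$.*

Define the accumulated interference by

$$
z_0=0,\qquad z_{k+1}=(1-\varepsilon)z_k-\eta\xi_k .
$$

Let $z_{j,k}$ be its block corresponding to $w_j$, and put

$$
K=\lceil1/\varepsilon\rceil,\qquad k_0=\lceil\varepsilon^{-1}\log s\rceil .
$$

The entries of $z_k$ are i.i.d. $\mathrm S\alpha\mathrm S(s_k)$, where $s_k^\alpha=(\eta\delta)^\alpha\sum_{l<k}(1-\varepsilon)^{\alpha l}$. Therefore $s_k\le s$ always, and $s_k\ge s/4$ for $k\ge k_0$.

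### B. Dynamics of the Hidden Layer

We will show that $w_{j,k}$ stays close to $z_{j,k}$. A comparison of magnitudes cannot give this: a gradient of unit size acting for $1/\varepsilon$ rounds moves a weight by $\eta/\varepsilon\gg s$.

However, sample $i$ pushes neuron $j$ appreciably only when $\langle w_j,\bar x_i\rangle$ is near zero. Each sample thus erects a thin but strong barrier. The next theorem shows that stable noise passes through such barriers, whatever they do.

**Theorem 1.** *Let $1<\alpha<2$. There are $c_\alpha,C>0$, depending only on $\alpha$, with the following property. Let $\Gamma\in\mathbb R^{n\times n}$ satisfy $\|\Gamma-I\|_\infty\le c_\alpha/n^2$, and let $0<\varepsilon\le1/2$ and $0<\nu\le1$. Consider*

$$
u_{k+1}=(1-\varepsilon)u_k+\Gamma c_k+r_k+\Delta_k,\qquad u^\circ_{k+1}=(1-\varepsilon)u^\circ_k+\Delta_k,
$$

*with a common deterministic starting point. Suppose that, for some filtration $(\mathcal F_k)$:*

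*(i) $\Delta_k$ is $\mathcal F_{k+1}$-measurable, independent of $\mathcal F_k$, and distributed as $-\Delta_k$. Its $i$-th entry is $\mathrm S\alpha\mathrm S(\nu_i^{1/\alpha})$ with $\nu\le\nu_i\le4\nu$.*

*(ii) $c_k$ is $\mathcal F_k$-measurable, $\|c_k\|_\infty\le1/4$, and $c_{k,i}=0$ whenever $|u_{k,i}|>1/4$.*

*(iii) $r_k$ is $\mathcal F_k$-measurable and $\mathbb E\|r_k\|_\infty\le\varepsilon$.*

*Then, for every $k$,*

$$
\mathbb E\|u_k-u_k^\circ\|_\infty\le Cn^{2/(2-\alpha)}\Big(1+\big(\mathbb E\|u^\circ_k\|_\infty\big)^{\alpha-1}\Big).
$$

*Proof.* See Appendix A. ∎

**Remark 2.** *Gaussian noise behaves differently. A thin barrier can reflect a walk with small Gaussian steps, and the resulting displacement is as large as the walk itself.*

Define the trained features and the features of the interference alone by

$$
\phi_{j,k}(x)=\tanh\langle w_{j,k},\bar x\rangle,\qquad \psi_{j,k}(x)=\operatorname{sgn}\langle z_{j,k},\bar x\rangle .
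$$

We measure their discrepancy on both training and test data by

$$
\iota_k=\max_{j\le m}\Big\{\frac1n\sum_{i=1}^n|\phi_{j,k}(x_i)-\psi_{j,k}(x_i)|+\mathbb E_x|\phi_{j,k}(x)-\psi_{j,k}(x)|\Big\}\le4 .
$$

**Corollary 1.** *Under Assumption 1, if $\|\theta_0\|\le s$, then $\mathbb E\,\iota_k\le m^{-2}$ for all $k\ge k_0$.*

*Proof.* See Appendix B. ∎

## IV. Generalization Error

### A. Preliminaries

**Definition 2.** *The class $\mathcal H_q(B)$ consists of all finite sums*

$$
f(x)=\sum_l b_l\operatorname{sgn}\langle p_l,\bar x\rangle,\qquad \sum_l|b_l|\le B,
$$

*in which each unit vector $p_l\in\mathbb R^{d+1}$ has at most $q$ nonzero entries.*

The supports may differ from term to term. The next lemma shows that the output penalty pays for the generalization gap when the features are independent of the data.

**Lemma 2.** *Under Assumption 1, fix $\psi:\mathbb R^d\to[-1,1]^m$. Let $\mathcal L(b)$ and $\hat{\mathcal L}(b)$ be the population and empirical risks of $\langle b,\psi(\cdot)\rangle$. Then*

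$$
\mathbb E\sup_{\|b\|_1\le m^2}\big\{\mathcal L(b)-\hat{\mathcal L}(b)-\tau\|b\|_1\big\}\le4/m .
$$

*Proof.* Let $e_i$ be independent uniform signs. We use the contraction inequality with an offset [21]: for 1-Lipschitz functions $\ell_i$ and any function $O$,

$$
\mathbb E\sup_b\Big\{O(b)+\sum_ie_i\ell_i(t_i(b))\Big\}\le\mathbb E\sup_b\Big\{O(b)+\sum_ie_it_i(b)\Big\}.
$$

Put $S=n^{-1}\sum_ie_i\psi(x_i)$. Symmetrization, with half of the penalty assigned to each copy of the sample, followed by contraction, bounds the quantity in the lemma by

$$
\mathbb E\sup_{\|b\|_1\le m^2}\{2\langle b,S\rangle-\tau\|b\|_1\}=m^2\,\mathbb E(2\|S\|_\infty-\tau)_+ .
$$

By Hoeffding's inequality this is at most $4m^3e^{-n\tau^2/8}=4m^{3-32/7}\le4/m$. ∎

### B. Test Error under Heavy-Tailed Interference

The following is the main result.

**Theorem 2.** *Let Assumption 1 hold and let $\|\theta_0\|\le s$. For every conditional law of $y$ given $x$, every $B\ge0$, every $f\in\mathcal H_q(B)$ and every integer $L\ge d$,*

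$$
\frac1{LK}\sum_{k=k_0}^{k_0+LK-1}\mathbb E\,\mathcal R(\theta_k)\;\le\;\mathcal R(f)+16(1+2B)\sqrt{\frac{q\log d}{n}} . \tag{3}
$$

*The same bound holds for $\lim_{k\to\infty}\mathbb E\,\mathcal R(\theta_k)$, from every initialization.*

*Proof.* See Appendix C. ∎

**Remark 3.** *For $L=d$, the window in (3) ends after $d^{O(q)}$ rounds. The steady-state statement shows that the gain does not come from initialization or early stopping.*

**Remark 4.** *The order $\log d$ is optimal. Suppose the label is the sign of a uniformly chosen coordinate. Given the inputs and its own randomness, any learner outputs one of $2^n$ classifiers. The $d$ candidate targets are orthonormal, so Bessel's inequality bounds the expected squared correlation with the true target by $2^n/d$.*

**Remark 5.** *No fixed kernel attains this sample complexity in mean square, including the tangent kernel of a network with heavy-tailed weights. A kernel predictor lies in an $n$-dimensional space chosen without the labels. Its mean squared error, averaged over the same $d$ targets, is at least $1-n/d$.*

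### C. Test Error under Rotation-Invariant Interference

From now on $y\in\{\pm1\}$ and $\mathbb E[y\mid x]=\lambda(x_{1:r})$, where $x_{1:r}$ denotes the first $r$ coordinates. Their location is not used by the algorithm. The Bayes error and the error of the best constant guess are

$$
\mathrm{err}^*=\frac{1-\mathbb E|\lambda|}{2},\qquad \mathrm{err}^0=\frac{1-|\mathbb E\lambda|}{2}.
$$

**Definition 3.** *A learner is rotation equivariant if, for every $Q\in SO(d)$ and every data set, the predictor trained on $(Qx_i,y_i)_i$ and composed with $Q$ has the same law as the predictor trained on $(x_i,y_i)_i$.*

Consider any network that reads its input through a fully connected layer $x\mapsto Wx$. Replacing $(W,x)$ by $(WQ^{\mathsf T},Qx)$ preserves all activations and multiplies the gradient in $W$ on the right by $Q^{\mathsf T}$. By induction over the rounds, over-the-air GD is therefore equivariant whenever the penalties, the law of the initialization and the law of the interference are invariant under $W\mapsto WQ^{\mathsf T}$.

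With Gaussian or zero initialization, this covers the clean channel, i.i.d. Gaussian interference, and isotropic stable interference with characteristic function $\exp(-\delta^\alpha\|\omega\|^\alpha)$. The depth, width, learning rates, momentum, weight decay, output penalty and number of rounds are arbitrary.

**Theorem 3.** *Let $d\ge3$. For every rotation-equivariant learner and every $\Lambda$-Lipschitz $\tilde\lambda:\mathbb R^r\to\mathbb R$, the expected classification error is at least*

$$
\mathrm{err}^0-\mathbb E|\lambda-\tilde\lambda|-C\Lambda\sqrt{(n+r)/d},
$$

*where $C$ is an absolute constant.*

*Proof.* See Appendix D. ∎

The two theorems combine into a dichotomy.

**Corollary 2.** *Fix $r$ and a measurable $\lambda:\mathbb R^r\to[-1,1]$, and use the logistic loss. Let $d\to\infty$ with $n/\log d\to\infty$ and $n\le d^{1/8}$.*

*(a) Under independent $\alpha$-stable interference with any $\alpha\in(1,2)$, and the parameters of Assumption 1 with $q=r+1$, the steady-state expected classification error tends to $\mathrm{err}^*$.*

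*(b) Under Gaussian or isotropic stable interference, it is at least $\mathrm{err}^0-o(1)$, uniformly over all parameters and initializations. With Gaussian initialization, the same lower bound holds at every round, also on a clean channel.*

*Proof.* (a) Halfspaces span a dense subspace of $L^1(\mathcal N(0,I_r))$. Indeed, a bounded function orthogonal to all of them defines a signed measure whose one-dimensional projections vanish, so its Fourier transform is zero.

The optimal logistic risk $\mathcal R^*$ is approached by bounded functions of $x_{1:r}$, namely the clipped log-odds. Since the loss is Lipschitz, for each $\epsilon>0$ there is thus an $f\in\mathcal H_{r+1}(B)$ with $\mathcal R(f)\le\mathcal R^*+\epsilon$, where $B$ does not depend on $d$. By Theorem 2, the steady-state risk tends to $\mathcal R^*$. By Pinsker's inequality, the excess classification error of any $\theta$ is at most $\sqrt{2(\mathcal R(\theta)-\mathcal R^*)}$.

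(b) Lipschitz functions are dense in $L^1$, so Theorem 3 gives the bound at every round for Gaussian or zero initialization. Lemma 1 transfers it to the steady state from any initialization. ∎

**Remark 6.** *Independent and isotropic stable interference have the same marginals and the same tail index, and their Lévy processes have ranges of the same Hausdorff dimension $\alpha$ [23]. Yet they fall on opposite sides of Corollary 2. These quantities therefore do not determine the test error. The dependence of the interference across waveforms matters as well.*

## V. Conclusion

The blessing proposed in [1] is real and can be exponentially large. On targets that depend on a few coordinates, independent stable interference lowers the sample complexity of over-the-air GD from $\Omega(d)$ to the optimal order $\log d$. Its jumps stop the hidden neurons from memorizing the samples, and their alignment with the coordinate axes supplies sparse features for the output layer to select.

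The result is asymptotic. The width and the number of rounds are polynomial for fixed $q$, but the exponents are far from practical. The converse does not cover methods that single out the input coordinates themselves, such as Adam or an $\ell_1$ penalty on the input weights. Several questions remain.

- *Is the test error monotone in $\alpha$?* We prove a transition at $\alpha=2$, but no ordering within $(1,2)$.
- *Can the output penalty be dropped?* A product parametrization of the output weights might supply it implicitly.
- *Does tunneling persist for larger data sets?* The condition $n\le d^{1/8}$ serves mainly to keep the barriers nearly orthogonal.

## Appendix

### A. Proof of Theorem 1

In this proof, $|\cdot|$ denotes the maximum norm of a vector, and constants depend only on $\alpha$. Write $\Gamma=I+M$ and $\mu=\|M\|_\infty$. We take $c_\alpha\le1/6$.

**Step 1: a scalar Lyapunov function.** Let $H(t)=|t|^{\alpha-1}$. Let $\Phi(h)=h-1-\log h$ for $h\ge1$ and $\Phi(h)=0$ for $h\le1$. Set $V_0=\Phi\circ H$.

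Then $V_0$ vanishes on $[-1,1]$ and $0\le V_0\le H$. Its derivative is bounded by one and is 1-Lipschitz. For $t\ge1$,

$$
tV_0'(t)-V_0(t)=(\alpha-2)(t^{\alpha-1}-1)+(\alpha-1)\log t\le C .
$$

Hence $(V_0(t)+C)/t$ is nonincreasing on $t>0$, which gives

$$
V_0((1-\varepsilon)t)\ge(1-\varepsilon)V_0(t)-C\varepsilon. \tag{4}
$$

We claim that, for each entry $\Delta_i$ of the noise and every $t\in\mathbb R$,

$$
\mathbb EV_0(t+\Delta_i)-V_0(t)\ge c\,\nu(1+|t|)^{-\alpha}. \tag{5}
$$

By scaling, $H(t)=c'\int(1-\cos t\omega)|\omega|^{-\alpha}d\omega$ with $c'>0$. Therefore

$$
\mathbb EH(t+\Delta_i)-H(t)=c'\int_0^{\nu_i}\!\!\int\cos(t\omega)\,e^{-v|\omega|^\alpha}\,d\omega\,dv\ge0,
$$

because the inner integral is $2\pi$ times a stable density. Fubini's theorem applies since $\alpha>1$.

Put $h=H(t)$ and $h'=H(t+\Delta_i)$. Since $\Phi'\ge0$, the left side of (5) is at least

$$
\mathbb E\big[\Phi(h')-\Phi(h)-\Phi'(h)(h'-h)\big].
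$$

The bracket is nonnegative by convexity. It is at least $1-\log2$ when $h'\ge2\max\{1,h\}$. This occurs whenever $|\Delta_i|\ge(1+2^{1/(\alpha-1)})(1+|t|)$, an event of probability at least $c\nu(1+|t|)^{-\alpha}$. This proves (5).

**Step 2: coordinates that decouple the barriers.** Let $\chi$ be the odd function with $\chi'(t)=\min\{1,(2-|t|)_+\}$, applied entrywise to vectors. It is the identity on $[-1,1]$, it is constant on each side outside $[-2,2]$, and $|\chi|\le3/2$.

By the contraction principle, the equation

$$
t+M\chi(t)=u
$$

has a unique solution $t=\mathcal T(u)$. The map $\mathcal T$ is 2-Lipschitz and $|\mathcal T(u)-u|\le1/4$. With $t=\mathcal T(u)$, define

$$
P(u)=t-\chi(t)=u-\Gamma\chi(t),\qquad V(u)=\sum_{i=1}^nV_0(t_i).
$$

Then $P$ is 2-Lipschitz, $V$ is $2n$-Lipschitz, and

$$
|P(u)-u|\le2,\qquad 0\le V(u)\le n(1+|u|^{\alpha-1}). \tag{6}
$$

We follow $P$ and $V$ through the four parts of a round: the decay, the force $\Gamma c_k$, the remainder $r_k$ and the noise.

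**Step 3: decay, force and remainder.** Let $t=\mathcal T(u_k)$, $u'=(1-\varepsilon)u_k$ and $t'=\mathcal T(u')$. Treating entries with $|t_i|\le4$ and $|t_i|>4$ separately gives

$$
|\chi((1-\varepsilon)t)-(1-\varepsilon)\chi(t)|\le6\varepsilon .
$$

So $\mathcal T^{-1}((1-\varepsilon)t)$ is within $6\mu\varepsilon$ of $u'$, and $|t'-(1-\varepsilon)t|\le2\varepsilon$. Together with (4), this yields

$$
|P(u')-(1-\varepsilon)P(u_k)|\le C\varepsilon,\qquad V(u')\ge(1-\varepsilon)V(u_k)-Cn\varepsilon. \tag{7}
$$

If $c_{k,i}\ne0$, then $|t_i'|\le1/2$ and $|t'_i+c_{k,i}|\le3/4$. Hence $\chi(t'+c_k)=\chi(t')+c_k$, and so $\mathcal T(u'+\Gamma c_k)=t'+c_k$. It follows that **the force changes neither $P$ nor $V$.**

Adding $r_k$ changes $P$ by at most $2|r_k|$ and $V$ by at most $2n|r_k|$.

**Step 4: noise.** Condition on $\mathcal F_k$. Let $u$ be the position just before $\Delta=\Delta_k$ is added, and now set

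$$
t=\mathcal T(u),\qquad \rho=\min_i|t_i|,\qquad \omega_k=\nu(1+\rho)^{-\alpha},
$$

$$
t^\pm=\mathcal T(u\pm\Delta),\qquad J^\pm=\chi(t^\pm)-\chi(t).
$$

Then $t^\pm=t\pm\Delta-MJ^\pm$ and $|t^\pm-t|\le2|\Delta|$. We always have $|J^\pm|\le3\min\{1,|\Delta|\}$, and $J^\pm=0$ if $2|\Delta|<\rho-2$. Since $\chi'$ is 1-Lipschitz, Taylor's formula gives

$$
J^++J^-=-\operatorname{diag}(\chi'(t))\,M(J^++J^-)+O(|\Delta|^2).
$$

Put $Y=\min\{1,|\Delta|^2\}\,\mathbf 1\{2|\Delta|\ge\rho-2\}$. The preceding facts and $\mu\le1/6$ imply

$$
|J^\pm|^2+|J^\pm|\min\{1,|\Delta|\}+|J^++J^-|\le CY. \tag{8}
$$

Moreover $\mathbb EY\le Cn\omega_k$. For $\rho\le4$, this follows from $\mathbb E\min\{1,\Delta_i^2\}\le C\nu$. For $\rho>4$, it follows from $\mathbb P(|\Delta|\ge\rho/4)\le Cn\nu\rho^{-\alpha}$.

Write $J_k=J^+$. By the definition of $P$, the symmetry of $\Delta$ and (8),

$$
P(u+\Delta)=P(u)+\Delta-\Gamma J_k,\qquad |\mathbb EJ_k|+\mathbb E|J_k|^2\le Cn\omega_k. \tag{9}
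$$

For $V$, the mean value theorem gives

$$
V_0(t_i^\pm)=V_0(t_i\pm\Delta_i)-(MJ^\pm)_i\big[V_0'(t_i)+O(\min\{1,|\Delta|\})\big].
$$

Adding the two signs and using (8),

$$
V_0(t_i^+)+V_0(t_i^-)\ge V_0(t_i+\Delta_i)+V_0(t_i-\Delta_i)-C\mu Y .
$$

We sum over $i$, take expectations and apply (5). If $c_\alpha$ is small enough, we obtain

$$
\mathbb EV(u+\Delta)-V(u)\ge(c-C\mu n^2)\,\omega_k\ge c\,\omega_k/2. \tag{10}
$$

**Step 5: summation.** Expectations are now unconditional. Step 3 and (10) give

$$
\mathbb EV(u_{k+1})\ge(1-\varepsilon)\mathbb EV(u_k)-Cn\varepsilon+c\,\mathbb E\omega_k .
$$

Define $\Omega_k=\sum_{l<k}(1-\varepsilon)^{k-1-l}\,\mathbb E\omega_l$. Iterating, and using (6) and Jensen's inequality, we find

$$
\Omega_k\le Cn\big(1+(\mathbb E|u_k|)^{\alpha-1}\big). \tag{11}
$$

By Step 3 and (9), the difference $D_k=P(u_k)-u_k^\circ$ satisfies $|D_0|\le2$ and

$$
D_{k+1}=(1-\varepsilon)D_k-\Gamma J_k+O(\varepsilon+|r_k|).
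$$

Unroll this recursion and split each $J_l$ into its conditional mean and a martingale difference. By (9), the conditional means contribute at most $Cn\Omega_k$ to $\mathbb E|D_k|$. The martingale part has mean squared Euclidean norm at most $Cn^2\Omega_k$. The remaining terms contribute at most $C$. Thus $\mathbb E|D_k|\le Cn(1+\Omega_k)$.

Let $\mathcal E=\mathbb E|u_k-u_k^\circ|$, which is finite by (ii) and (iii). By (6) and (11),

$$
\mathcal E\le Cn^2\big(1+(\mathbb E|u_k^\circ|)^{\alpha-1}+\mathcal E^{\alpha-1}\big).
$$

If $Cn^2\mathcal E^{\alpha-1}\le\mathcal E/2$, the last term can be absorbed on the left. Otherwise $\mathcal E\le(2Cn^2)^{1/(2-\alpha)}$. In both cases the theorem follows. ∎

### B. Proof of Corollary 1

**Step 1: the output weights.** Let $\gamma=\eta\kappa^2=d\varepsilon$. Let $h_{(i),k}$ be the fading of the agent holding sample $i$, and put $\ell'_{i,k}=\partial_t\ell(F(x_i;\theta_k),y_i)$. With $z_k^a$ the block of $z_k$ corresponding to $a$, write

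$$
\beta_k=v_k+\zeta_k,\qquad \zeta_k=\kappa\big((1-\varepsilon)^ka_0+z^a_k\big).
$$

Then $v_0=0$ and

$$
v_{k+1}=(1-\varepsilon)v_k-\gamma G_k,\qquad G_{k,j}=\frac1n\sum_ih_{(i),k}\big[\ell'_{i,k}\phi_{j,k}(x_i)+\tau\operatorname{sgn}\beta_{k,j}\big]. \tag{12}
$$

Since $\tau\le1$, we have $|G_{k,j}|\le2N^{-1}\sum_u|h_{u,k}|$. Put $\alpha'=(1+\alpha)/2\in(1,\alpha)$. By Minkowski's inequality, conditionally on any data set,

$$
\mathbb EG_{k,j}^2\le C,\qquad \mathbb Ev_{k,j}^2\le Cd^2,\qquad \mathbb E|\zeta_{k,j}|^{\alpha'}\le C(\kappa s)^{\alpha'}. \tag{13}
$$

Assumption 1 gives $\kappa\le C\eta^{(\alpha-1)/2}$. By the choice of $A_2$, for large $d$,

$$
\mathbb E\|\zeta_k\|_1\le C\kappa ms\le1/d,\qquad \gamma m\le1/d. \tag{14}
$$

**Step 2: a good data set.** Let $X$ have rows $\bar x_i$, and put $\Gamma=XX^{\mathsf T}/d$. Call $\mathcal D$ good if every entry of $\Gamma-I$ is at most $c_\alpha/n^3$ in absolute value and $d/2\le\|\bar x_i\|_\alpha^\alpha\le2d$ for every $i$.

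Since $n^{-3}\ge d^{-3/8}$, Bernstein's inequality shows that $\mathcal D$ is good except with probability $Ce^{-cd^{1/4}}$. This is at most $m^{-2}/8$, because $\log m\le d^{1/8}$. We condition on a good data set.

**Step 3: the hypotheses of Theorem 1.** Fix $j$. The update of neuron $j$ is

$$
w_{j,k+1}=(1-\varepsilon)w_{j,k}+X^{\mathsf T}\tilde c_k-\eta\xi_{j,k},
$$

$$
\tilde c_{k,i}=-\frac\eta n\,h_{(i),k}\,\beta_{k,j}\,\ell'_{i,k}\tanh'\langle w_{j,k},\bar x_i\rangle .
$$

Set $u_k=Xw_{j,k}/d$ and $\Delta_k=-\eta X\xi_{j,k}/d$. Let $c_{k,i}=\tilde c_{k,i}$ if both $|u_{k,i}|\le1/4$ and $|\tilde c_{k,i}|\le1/4$, and let $c_{k,i}=0$ otherwise. Put $r_k=\Gamma(\tilde c_k-c_k)$.

Let $\mathcal F_k$ contain the interference before round $k$ and the fading up to and including round $k$. Conditions (i) and (ii) then hold with $\nu=(\eta\delta/d)^\alpha d/2$.

To check (iii), let $U_i=\eta|h_{(i),k}\beta_{k,j}|$. Since $\tanh'(t)\le4e^{-2|t|}$,

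$$
\|r_k\|_\infty\le\frac2n\sum_i\Big(4e^{-d/2}U_i+U_i\mathbf 1\{U_i>1/4\}\Big).
$$

If $0\le U\le U'+U''$ with $U',U''\ge0$, then $U\mathbf 1\{U>1/4\}\le16(U')^2+16(U'')^{\alpha'}$. We apply this to the decomposition $\beta=v+\zeta$. The fading in round $k$ is independent of $(v_k,\zeta_k)$, so (13) gives

$$
\frac{\mathbb E\|r_k\|_\infty}{\varepsilon}\le\frac C\varepsilon\Big(e^{-d/2}\eta d+\eta^2d^2+(\eta\kappa s)^{\alpha'}\Big)\le C\Big(s^Ce^{-d/2}+s^4\eta^{2-\alpha}+s^4\eta^{(\alpha-1)^2/4}\Big).
$$

The first term tends to zero because $\log s=O(d^{1/8})$. The other two are at most $C/s$ by the choice of $A_2$. Hence (iii) holds for large $d$.

**Step 4: comparison of the features.** The free process is

$$
u^\circ_k=X\big(z_{j,k}+(1-\varepsilon)^kw_{j,0}\big)/d,
$$

and $\mathbb E\|u_k^\circ\|_\infty\le Cns$. Theorem 1 therefore gives $\mathbb E\|u_k-u_k^\circ\|_\infty\le d^Cs^{\alpha-1}$.

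All gradients of neuron $j$ lie in the row space of $X$, so

$$
w_{j,k}-z_{j,k}=(1-\varepsilon)^kw_{j,0}+X^{\mathsf T}\Gamma^{-1}(u_k-u_k^\circ).
$$

For $k\ge k_0$, the first term has norm at most one. Also $\|\Gamma^{-1}\|_\infty\le2$ and $\|\bar x_i\|^2\le2d$. Thus, whether $x$ is a training input or a fresh input,

$$
\mathbb E|\langle w_{j,k}-z_{j,k},\bar x\rangle|\le d^Cs^{\alpha-1}.
$$

Given $x$, the variable $\langle z_{j,k},\bar x\rangle$ is stable with scale at least $s/4$, so its density is at most $C/s$. Consequently, except with probability $d^Cs^{\alpha/2-1}$,

$$
|\langle z_{j,k},\bar x\rangle|>2s^{\alpha/2}\quad\text{and}\quad|\langle w_{j,k}-z_{j,k},\bar x\rangle|\le s^{\alpha/2}.
$$

On this event, $|\phi_{j,k}(x)-\psi_{j,k}(x)|\le2\exp(-2s^{\alpha/2})$. Summing over $j$ and including the data sets that are not good,

$$
\mathbb E\iota_k\le m\,d^Cs^{-(2-\alpha)/2}+m^{-2}/2 .
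$$

This is at most $m^{-2}$ when $A_1$ is large enough. ∎

### C. Proof of Theorem 2

We may assume $B\le1/\tau\le\sqrt d$. Otherwise the claim follows from the case $f=0$, since $\mathcal R(0)\le1$.

We keep the notation of Appendix B. Let $\mathcal L_k(b)$ and $\hat{\mathcal L}_k(b)$ be the population and empirical risks of $\sum_jb_j\psi_{j,k}$. Define the convex function

$$
\mathcal J_k(b)=\frac1n\sum_i\ell\Big(\sum_jb_j\phi_{j,k}(x_i),y_i\Big)+\tau\|b\|_1 .
$$

Divide the window in (3) into $L$ blocks of $K$ rounds.

**Step 1: the interference supplies the required features.** Consider a block starting at round $k_1\ge k_0$, and a unit vector $p$ with at most $q$ nonzero entries. Say that neuron $j$ matches $p$ if $\tilde z=z_{j,k_1}/s_{k_1}$ satisfies

$$
\tilde z_i\in[d^2p_i,\,d^2p_i+1]\ \text{ for } i\in\operatorname{supp}p,\qquad \sum_{i\notin\operatorname{supp}p}|\tilde z_i|\le C_1d .
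$$

By Markov's inequality, the second condition has probability at least $1/2$ for a suitable constant $C_1$. Each interval in the first has probability at least $c\,d^{-2-2\alpha}\ge d^{-6}$. The entries are independent, so each neuron matches with probability at least $d^{-6q}/2$. As $m=d^{7q}$, some neuron matches except with probability $e^{-d/2}$.

Let $j$ be the first matching neuron, and let $k$ lie in the block. Then $(1-\varepsilon)^{k-k_1}\ge1/4$. The interference that this neuron accumulates from round $k_1$ on is independent of the choice of $j$ and has expected norm at most $Cds$. Therefore

$$
z_{j,k}=(1-\varepsilon)^{k-k_1}s_{k_1}d^2\,(p+e),\qquad \mathbb E\big[\|e\|\,\big|\,z_{k_1}\big]\le C/d .
$$

For every unit vector $p$, we have $\mathbb P(|\langle p,\bar x\rangle|\le t)\le Ct$. Indeed, $\langle p,\bar x\rangle$ is Gaussian, and its squared mean and variance add up to one. Its density on $[-1/4,1/4]$ is thus bounded by an absolute constant.

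Also $\mathbb E_x|\langle e,\bar x\rangle|\le\|e\|$. Taking $t=d^{-1/2}$ shows that $\psi_{j,k}(x)\ne\operatorname{sgn}\langle p,\bar x\rangle$ with probability at most $C/\sqrt d$.

Construct $b^*\in\mathbb R^m$ by adding each coefficient of $f$ to the first neuron matching its halfspace, and dropping that term if none matches. Then $\|b^*\|_1\le B$, and throughout the block

$$
\mathbb E\mathcal L_k(b^*)\le\mathcal R(f)+CB/\sqrt d .
$$

The vector $b^*$ and the features $\psi_{j,k}$ depend only on the interference, so $\mathbb E\hat{\mathcal L}_k(b^*)=\mathbb E\mathcal L_k(b^*)$. Replacing $\psi$ by $\phi$ costs at most $B\iota_k$. By Corollary 1,

$$
\mathbb E\mathcal J_k(b^*)\le\mathcal R(f)+\tau B+CB/\sqrt d. \tag{15}
$$

**Step 2: the output layer tracks these features.** Averaged over the fading in round $k$, the vector $G_k$ is a subgradient of $\mathcal J_k$ at $\beta_k=v_k+\zeta_k$, with entries bounded by 2. By (12) and (13),

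$$
v_{k+1}=v_k-\gamma(G_k+v_k/d),\qquad \mathbb E\|G_k+v_k/d\|^2\le Cm .
$$

Let $b$ be bounded and determined before round $k$. Expanding the square and using convexity and (14), we get

$$
\begin{aligned}
\mathbb E\|v_{k+1}-b\|^2\le{}&\mathbb E\|v_k-b\|^2-2\gamma\,\mathbb E\big[\mathcal J_k(\beta_k)-\mathcal J_k(b)\big]\\
&-2\varepsilon\,\mathbb E\langle v_k,v_k-b\rangle+C\gamma/d .
\end{aligned} \tag{16}
$$

First take $b=0$. Since $\mathcal J_k\ge0$ and $\mathcal J_k(0)\le1$, we obtain $\mathbb E\|v_{k+1}\|^2\le(1-2\varepsilon)\mathbb E\|v_k\|^2+C\gamma$. Hence, for all $k$,

$$
\mathbb E\|v_k\|^2\le Cd,\qquad \mathbb E\|v_k\|_1^2\le Cmd. \tag{17}
$$

Next take $b=b^*$ and sum (16) over its block. We use $\langle v,v-b^*\rangle\ge-B^2/4$, and we bound the cross terms at the two ends of the block by (17). This gives

$$
\begin{aligned}
2\gamma\sum_{k=k_1}^{k_1+K-1}\mathbb E\big[\mathcal J_k(\beta_k)-\mathcal J_k(b^*)\big]\le{}&\mathbb E\|v_{k_1}\|^2-\mathbb E\|v_{k_1+K}\|^2\\
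&+CB\sqrt d+K\gamma(B^2+C)/d .
\end{aligned}
$$

Sum over the $L$ blocks and divide by $2\gamma KL$. The squared norms telescope to at most $Cd$. Using $\gamma K\ge d$, $L\ge d$, $B\le\sqrt d$ and (15), we arrive at

$$
\frac1{LK}\sum_k\mathbb E\mathcal J_k(\beta_k)\le\mathcal R(f)+\tau B+C(1+B)/\sqrt d. \tag{18}
$$

**Step 3: from training loss to test loss.** Let $\hat v_k=v_k$ if $\|v_k\|_1\le m^2$, and let $\hat v_k=0$ otherwise. By (14) and (17),

$$
\mathbb E\|\beta_k-\hat v_k\|_1\le1/d+\mathbb E\|v_k\|_1^2/m^2\le C/d .
$$

By Corollary 1, (17) and the Cauchy–Schwarz inequality,

$$
\mathbb E\big[\iota_k\|\hat v_k\|_1\big]\le(4m^{-2}\cdot Cmd)^{1/2}\le C/d .
$$

Since the loss is Lipschitz, these two estimates imply

$$
\mathbb E\mathcal R(\theta_k)\le\mathbb E\mathcal L_k(\hat v_k)+C/d,
$$

$$
\mathbb E\big[\hat{\mathcal L}_k(\hat v_k)+\tau\|\hat v_k\|_1\big]\le\mathbb E\mathcal J_k(\beta_k)+C/d .
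$$

The features $\psi_{j,k}$ are independent of the data. Lemma 2, applied conditionally on $z_k$, therefore links the two displays and gives

$$
\mathbb E\mathcal R(\theta_k)\le\mathbb E\mathcal J_k(\beta_k)+C/d .
$$

Combine this with (18). Since $\tau\ge16d^{-1/16}$, we have $C/\sqrt d\le\tau$ for large $d$, and (3) follows. Letting $L\to\infty$ and applying Lemma 1 proves the steady-state claim. ∎

### D. Proof of Theorem 3

Let $Q$ be Haar distributed on $SO(d)$, and consider the rotated problem with $\mathbb E[y\mid x]=\lambda((Qx)_{1:r})$. By equivariance and the rotation invariance of the inputs, the learner has the same expected error for every $Q$.

For a fixed classifier $h:\mathbb R^d\to\{\pm1\}$, define

$$
S_h(Q)=\mathbb E_x\big[\tilde\lambda((Qx)_{1:r})\,h(x)\big].
$$

The error of $h$ on the rotated problem is at least

$$
\tfrac12\big(1-S_h(Q)-\mathbb E|\lambda-\tilde\lambda|\big). \tag{19}
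$$

We first bound the mean of $S_h$. Given $x$, the vector $Qx$ has the law of $\|x\|\vartheta$, with $\vartheta$ uniform on the sphere. A standard Gaussian vector has the law of $\|x'\|\vartheta$, where $x'$ is an independent copy of $x$. Since $\mathbb E\big|\|x\|-\|x'\|\big|\le\sqrt2$ and $\mathbb E\|\vartheta_{1:r}\|\le\sqrt{r/d}$,

$$
\mathbb E_QS_h(Q)\le|\mathbb E\tilde\lambda|+\Lambda\sqrt{2r/d}.
$$

Next, $S_h$ is $\Lambda$-Lipschitz in the Frobenius norm. For $d\ge3$, every such function on $SO(d)$ is sub-Gaussian about its mean, with variance proxy $C\Lambda^2/d$ [22].

Condition on the training inputs and on all randomness of the learner, including the channel. These are independent of $Q$. The output $\hat h$ is then one of at most $2^n$ classifiers, one for each label vector. The maximal inequality for sub-Gaussian variables gives

$$
\mathbb ES_{\hat h}(Q)\le|\mathbb E\lambda|+\mathbb E|\lambda-\tilde\lambda|+\Lambda\sqrt{2r/d}+C\Lambda\sqrt{n/d}.
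$$

Substituting this into (19) proves the theorem. ∎
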